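\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mbA{\mathbf{A}}\def\mbB{\mathbf{B}}\def\mbG{\mathbf{G}}\def\mbI{\mathbf{I}}
\def\mbU{\mathbf{U}}\def\mbV{\mathbf{V}}\def\mbW{\mathbf{W}}\def\mbX{\mathbf{X}}
\def\mbZ{\mathbf{Z}}
\def\mba{\mathbf{a}}\def\mbe{\mathbf{e}}\def\mbu{\mathbf{u}}\def\mbv{\mathbf{v}}
\def\mbw{\mathbf{w}}\def\mbx{\mathbf{x}}\def\mby{\mathbf{y}}\def\mbz{\mathbf{z}}
\def\bxi{\boldsymbol{\xi}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\F{\mathrm{F}}\def\ind{\mathbb{I}}
\def\cA{\mathcal{A}}\def\cK{\mathcal{K}}\def\cP{\mathcal{P}}\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}\def\cS{\mathcal{S}}\def\cU{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

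\title{The Price of Linear Feasibility: A Sharp Tradeoff Between Sample Abundance and Program Size in One-Bit Low-Rank Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one-bit samples are abundant, the rank constraint of low-rank matrix sensing can be dropped, and recovery becomes a linear feasibility problem. We determine how many measurements the best possible linear formulation needs. If the rank constraint is replaced by $N$ linear inequalities, with auxiliary variables allowed, then recovering $n_1\times n_2$ matrices of rank $r$ to constant accuracy takes
$\Theta\left(n_1n_2\min\{1,r/\log N\}\right)$
Gaussian measurements, for every $N$ from polynomial to exponential size. The lower bound allows any number of thresholds, and it allows the inequalities to be designed with full knowledge of the sensing matrices. It follows from a statement about deterministic operators: below a threshold set by the coherence of the operator, every polyhedral relaxation admits the minimum-norm least-squares solution of a typical signal. The same bound holds for linear programs with an arbitrary objective chosen independently of the sensing matrices. Thus, no such program of polynomial size saves more than a logarithmic factor over discarding the rank constraint altogether. The main tool is a linear operator that turns Gaussian bilinear forms into independent Gaussian variables while preserving nonnegativity up to an exponentially small error.
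\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} methods for recovering a matrix $\mbX\in\R^{n_1\times n_2}$ of rank $r$ from one-bit data solve a program of the type
\begin{equation}\label{eq:program}
\text{find}\quad \mbX'\in\Omega\quad\text{subject to}\quad \mbX'\in\cP_{\mbX}.
\end{equation}
Here $\cP_{\mbX}$ is the polyhedron of matrices that reproduce the signs obtained by comparing $n$ linear measurements of $\mbX$ with known thresholds, and the set $\Omega$ expresses the prior. With $n_1\le n_2$, two choices of $\Omega$ are well understood:
\begin{itemize}
\item \emph{A nuclear-norm ball.} About $rn_2$ Gaussian measurements give constant accuracy, but \eqref{eq:program} is a semidefinite program.
\item \emph{The whole space.} Then \eqref{eq:program} is a linear feasibility problem, to which Kaczmarz-type methods apply, but at least $n_1n_2$ measurements are needed.
\end{itemize}
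The second choice underlies the \emph{sample abundance} approach of Eamaz, Yeganegi, Needell and Soltanalian \cite{eamaz2024}: comparators are fast and cheap, so samples can be spent to remove an expensive constraint.

Between these choices lie all polyhedral priors. Auxiliary variables make such priors very expressive. The $\ell_1$ ball has a description of linear size, and so does an accurate approximation of the Euclidean ball \cite{bental2001}. One may therefore hope for a small linear program that needs far fewer than $n_1n_2$ measurements, particularly if it is tailored to the sensing device. This paper shows that no such program exists, and finds the tradeoff between measurements and inequalities up to absolute constants.

\subsection{Prior Art}
The exchange of semidefinite constraints for one-bit samples was proposed for phase retrieval in \cite{eamaz2022}, developed for low-rank and sparse recovery in \cite{eamaz2024}, and surveyed in \cite{eamaz2025}. These works give sufficient sample sizes. For guarantees that retain the rank or the nuclear norm, see \cite{recht2010,candes2011} in the unquantized case and \cite{foucart2019,dirksen2021,chen2024} in the one-bit case.

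Chandrasekaran and Jordan \cite{cj2013} proposed using weaker convex relaxations as the amount of data grows, and computed the resulting tradeoffs for particular relaxations in denoising problems. For a given convex regularizer, the number of Gaussian measurements needed for exact recovery is described in \cite{almt2014}. These results evaluate one relaxation at a time.

Bounds that apply to all linear programs of a given size originate with Yannakakis \cite{yannakakis1991}; see \cite{bfps2012,kmr2017} for approximation problems and \cite{kotharilin2026} for recent semidefinite bounds. Closest to our setting is the work of Fawzi \cite{fawzi2018}. He proved that a polytope containing the $k\times k$ density matrices, with at most twice their Gaussian width, needs $\exp(ck^{1/3})$ inequalities. Song and Parrilo \cite{song2021} extended this to small semidefinite blocks, and suggested that stronger bounds might come from moments beyond the second. Fawzi's estimate carries a factor $(\log N)^{3/2}$ where Theorem~\ref{thm:compare} below has $(\log N)^{1/2}$. A width bound alone also does not address a polytope that is chosen after the sensing matrices.

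Brown-Cohen and Raghavendra \cite{bcr2019} obtained lower bounds for random constraint satisfaction from a signed kernel that is nonnegative on each fixed nonnegative function with high probability. We follow this general strategy. Our kernel and the proof of its near-positivity are different, and lose no power of $\log N$.

\subsection{Motivations and Contributions of the Paper}
The results of \cite{eamaz2024} show that abundance is sufficient for a linear formulation. We ask whether it is necessary, and how much of it can be exchanged for a larger program. Our contributions are as follows.\\
\textbf{1) The sample--size tradeoff.} The least number of Gaussian measurements at which some prior with $N$ inequalities gives constant accuracy is of order
\begin{equation}\label{eq:law}
n_1n_2\min\left\{1,\frac{r}{\log N}\right\}
\end{equation}
(Corollary~\ref{cor:law}). An explicit polytope attains \eqref{eq:law} with one bit per measurement.\\
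\textbf{2) Lower bounds for deterministic operators and for general objectives.} For any sensing operator of small coherence, every small relaxation admits the minimum-norm least-squares solution (Theorem~\ref{thm:ls}). For Gaussian sensing, a linear objective chosen independently of the sensing matrices does not improve \eqref{eq:law}, even if the prior is allowed to exclude the true signal (Theorem~\ref{thm:objective}).\\
\textbf{3) A Gaussian transfer principle.} Both lower bounds come from one dimension-free operator (Theorem~\ref{thm:transfer}). It shows that small linear programs cannot separate a family of Gaussian bilinear forms from a family of independent Gaussian variables.

\subsection{Organization and Notations}
Section~II sets up the model and constructs the optimal prior. Section~III states the lower bounds, and Section~IV presents the transfer principle. Section~V discusses the scope of the results. All proofs are in the appendices.

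\underline{\emph{Notation:}} Throughout, $1\le r\le n_1\le n_2$, $d=n_1n_2$ and $N\ge2$. The Frobenius and operator norms are $\|\cdot\|_\F$ and $\|\cdot\|_{\mathrm{op}}$, the Euclidean norm of a vector is $|\cdot|$, and $\|\cdot\|_p$ is the $L_p$ norm of a function or random variable. We write $x_\pm=\max\{\pm x,0\}$, and $\ind$ for an indicator. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. For a bounded set $\Omega$, put $h_\Omega(\mbB)=\sup_{\mbX\in\Omega}\langle\mbB,\mbX\rangle$ and $w(\Omega)=\E\,h_\Omega(\mbG)$ with $\mbG$ Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences; $c_\delta,C_\delta$ depend only on $\delta$.

The standard Gaussian measure is $\gamma$. If $f=\sum_kf_k$ is the Hermite decomposition of $f\in L_2(\gamma)$, then $T_\zeta f=\sum_k\zeta^kf_k$. For $\zeta\in[0,1]$, we have $T_\zeta f(\mbz)=\E f(\zeta\mbz+\sqrt{1-\zeta^2}\,\bxi)$ with $\bxi$ Gaussian. We use hypercontractivity in the form
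\begin{equation}\label{eq:hyper}
\|p\|_4\le 3^{K/2}\|p\|_2
\end{equation}
for $p$ in the sum of the Gaussian chaoses of order at most $K$ \cite[Ch.~5]{janson1997}. Standard facts on nets and Gaussian concentration can be found in \cite{vershynin2018}.

\section{Linear Programs for One-Bit Low-Rank Matrix Sensing}
\subsection{The One-Bit Polyhedron With a Polyhedral Prior}
The signal set and the sensing operator are
\[
\cK_r=\{\mbX\in\R^{n_1\times n_2}:\operatorname{rank}(\mbX)\le r,\ \|\mbX\|_\F\le1\},\qquad
\cA(\mbX)=\left(\langle\mbA_j,\mbX\rangle\right)_{j=1}^n .
\]
Sensing is called Gaussian if the $\mbA_j$ are independent Gaussian matrices. Each measurement is compared with $m$ thresholds, which gives the bits $b_j^{(\ell)}=\operatorname{sgn}(\langle\mbA_j,\mbX\rangle-\tau_j^{(\ell)})\in\{\pm1\}$. The one-bit polyhedron of \cite{eamaz2024} is
\[
\cP_{\mbX}=\left\{\mbX':\ b_j^{(\ell)}\left(\langle\mbA_j,\mbX'\rangle-\tau_j^{(\ell)}\right)\ge0\ \text{ for all } j\le n,\ \ell\le m\right\}.
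\]
It contains every $\mbX'$ with $\cA(\mbX')=\cA(\mbX)$. Our lower bounds use only this fact, so they hold for every $m$, for adaptive thresholds, and for unquantized data.

\begin{definition}[Size]
A polyhedron $\Omega$ has \emph{size at most $N$} if it is a linear image of a set described by $N$ linear inequalities and any number of linear equations, in any number of variables.
\end{definition}
The least such $N$ is the extension complexity of $\Omega$. Neither the coefficients nor the time needed to find them is restricted, and the $mn$ inequalities of $\cP_\mbX$ are not counted.

We need three facts about size. It is subadditive under intersection. The convex hull of $M$ polytopes of size at most $N$ has size at most $M(N+1)$ \cite{balas1998}. Finally, by \cite{bental2001}, there is a symmetric polytope $\cC_k\subset\R^k$ of size at most $Ck$ with
\begin{equation}\label{eq:btn}
\{\mbx:|\mbx|\le 3/2\}\subset\cC_k\subset\{\mbx:|\mbx|\le2\}.
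\end{equation}

\subsection{Exchanging Inequalities for Samples}
A budget of $N$ inequalities is enough to describe the nuclear norm, up to a constant factor, on blocks of about $\log N$ rows. This gives the following guarantee. From now on, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Achievability]\label{thm:upper}
Let $C_0d^2\le N\le e^{n_1}$. There is a polytope $\Omega\supset\cK_r$ of size at most $N$ with the following property. For Gaussian sensing with $m=1$ and independent thresholds uniform on $[-\lambda,\lambda]$, $\lambda\ge8$,
\[
\E\sup_{\mbX\in\cK_r}\ \sup_{\mbX'\in\Omega\cap\cP_\mbX}\|\mbX-\mbX'\|_\F^2\le C\lambda\sqrt{\frac dn\min\left\{1,\frac r{\log N}\right\}} .
\]
\end{theorem}
Appendix~\ref{app:upper} contains the construction and the proof.

\section{The Necessity of Sample Abundance}
\subsection{Priors Tailored to the Sensing Operator}
\begin{definition}[Coherence]
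Let $\Pi$ be the orthogonal projection onto the span of $\mbA_1,\dots,\mbA_n$. The coherence of $\cA$ is
\[
\mu=\max_{|\mbx|=|\mby|=1}\|\Pi(\mbx\mby^\top)\|_\F^2\le 1 .
\]
\end{definition}
The matrix $\Pi\mbX$ is the minimum-norm solution of $\cA(\mbX')=\cA(\mbX)$, and it makes no use of the rank. We test priors on the random matrix
\begin{equation}\label{eq:Z}
\mbZ=\frac{\mbU\mbV^\top}{\sqrt{rd}},\qquad \mbU\in\R^{n_1\times r},\ \mbV\in\R^{n_2\times r}\ \text{ independent and Gaussian}.
\end{equation}
Its entries are uncorrelated with variance $1/d$. Hence $\E\|\mbZ\|_\F^2=1$ while $\E\|\Pi\mbZ\|_\F^2\le n/d$, so least squares returns almost nothing when $n\ll d$.

\begin{theorem}[Least Squares Is Feasible]\label{thm:ls}
For each $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Let $\cA$ be any sensing operator, and let $\Omega\supset\cK_r$ be any polyhedron of size at most $N$. If
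\begin{equation}\label{eq:cond}
\mu\log N\le c_\delta\, r,
\end{equation}
then, with probability at least $1-1/N-C/(\delta^2rn_1)$, the signal $\mbX=(1-\delta)\mbZ$ satisfies
\[
\mbX\in\cK_r,\qquad\|\mbX\|_\F\ge1-2\delta,\qquad \Pi\mbX\in\Omega\cap\cP_\mbX .
\]
\end{theorem}
The operator is deterministic here, so $\Omega$ may depend on it in any way. To interpret \eqref{eq:cond}, suppose that $|\cA(\mbx\mby^\top)|^2\le Mn$ for all unit vectors $\mbx,\mby$, which is an upper restricted isometry bound of order one. Suppose also that the Gram matrix of the $\mbA_j$ has no eigenvalue below $d/M$. Then $\mu\le M^2n/d$, and \eqref{eq:cond} holds whenever $n\le c_\delta M^{-2}rd/\log N$. Moreover, if $r\ge c_\delta^{-1}\log N$, then \eqref{eq:cond} holds for \emph{every} operator.

\begin{corollary}[Sample--Size Tradeoff]\label{cor:law}
Let $n_\star(N)$ be the least $n$ for which, with probability at least $1/2$ over Gaussian sensing matrices, there exist thresholds and a polyhedron $\Omega\supset\cK_r$ of size at most $N$ such that $\|\mbX-\mbX'\|_\F\le1/4$ for all $\mbX\in\cK_r$ and $\mbX'\in\Omega\cap\cP_\mbX$. For $C_0d^2\le N\le e^{n_1}$,
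\[
c\,d\min\left\{1,\frac r{\log N}\right\}\le n_\star(N)\le C\,d\min\left\{1,\frac r{\log N}\right\}.
\]
\end{corollary}
Both statements are proved in Appendix~\ref{app:ls}. For rank-one $n_1\times n_1$ matrices, the best programs of polynomial size need $\Theta(n_1^2/\log n_1)$ measurements. Working with $n_1^{2-\beta}$ measurements, $0<\beta<1$, takes size $\exp(\Theta(n_1^\beta))$.

\subsection{Programs With an Objective}
A decoder may also select a point by minimizing a polyhedral regularizer, and it may penalize sign violations instead of forbidding them. Both options are covered by
\begin{equation}\label{eq:objective}
\underset{\mbX'}{\text{minimize}}\quad R(\mbX')+\mathcal L(\cA(\mbX')).
\end{equation}
Here $R(\mbX')\in\R\cup\{+\infty\}$ is the minimum of a linear function of $(\mbX',\mbw)$ over auxiliary variables $\mbw$, subject to $N$ linear inequalities and any number of equations. The loss $\mathcal L:\R^n\to[0,\infty]$ may depend on the data arbitrarily, provided that it vanishes at the true measurement vector. Sign consistency constraints and hinge losses are examples. We say that \eqref{eq:objective} \emph{succeeds} if it attains a finite minimum and every minimizer is at Frobenius distance less than $1/2$ from $\mbX$.

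\begin{theorem}[Arbitrary Objectives]\label{thm:objective}
Let $N\ge d$ and fix $R$ as above. Let $\mbX=\mbU_0\mbV_0^\top/\sqrt r$, where $\mbU_0$ and $\mbV_0$ are independent uniformly random matrices with $r$ orthonormal columns. For Gaussian sensing independent of $\mbX$, the probability that \eqref{eq:objective} succeeds is at most
\[
C\sqrt{\frac nd\left(1+\frac{\log N}r\right)}+e^{-4n}.
\]
\end{theorem}
No relation between $R$ and $\cK_r$ is assumed. The proof is given in Appendix~\ref{app:objective}.

\section{Gaussian Transfer:\\ A Nearly Positive Operator for Bilinear Forms}
\subsection{The Transfer Operator}
Let $\mbB_1,\dots,\mbB_n$ be matrices of a common shape, orthonormal for the Frobenius inner product. For $\mbz=(\mbu,\mbv)$ distributed according to $\gamma$, set
\[
q_j(\mbz)=\mbu^\top\mbB_j\mbv,\qquad \theta=\max_{|\mba|=1}\Big\|\sum_ja_j\mbB_j\Big\|_{\mathrm{op}} .
\]
The $q_j$ are uncorrelated, but they may far outnumber the coordinates of $\mbz$. In that case, no true coupling can make them behave like independent Gaussian variables. The next theorem provides a signed substitute.

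\begin{theorem}[Gaussian Transfer]\label{thm:transfer}
Let $\delta\in(0,1/2)$, $s_0>0$ and $a=(1-\delta)^3\sqrt{1-e^{-2s_0}}$. There are a probability space carrying independent $\mathcal N(0,1)$ variables $g_1,\dots,g_n$, and a linear contraction $\cT$ from $L_2(\gamma)$ to $L_2$ of that space, such that:
\begin{enumerate}
\item[(i)] $\cT1=1$, and $\cT(\mbu^\top\mbB\mbv)=a\sum_j\langle\mbB,\mbB_j\rangle g_j$ for every matrix $\mbB$;
\item[(ii)] $\cT^*1=1$, and $\cT^*g_j=aq_j$ for every $j$;
\item[(iii)] for every nonnegative $f\in L_4(\gamma)$,
\begin{equation}\label{eq:eta}
\|(\cT f)_-\|_2\le\eta\|f\|_4,\qquad \eta=C_\delta\exp\left(-\frac{c_\delta}{s_0\theta^2}\right).
\end{equation}
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:transfer}, evolves $f$ by a linear stochastic differential equation. This equation is of fourth order and has no maximum principle. An integration by parts shows, however, that the negative part grows at a rate governed by $\theta^2$ and by the gradient on the set where the solution is negative. The next lemma bounds that gradient by the negative parts of less smoothed versions of the solution.

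\begin{lemma}[One-Sided Gradient Bound]\label{lem:gradient}
In any dimension, let $p\in L_2(\gamma)$ satisfy $\E\,p(\bxi)\le0$. For every integer $L\ge1$,
\begin{equation}\label{eq:gradient}
\left|\E\,\bxi\,p(\bxi)\right|\le32\sqrt L\left(\sum_{l=1}^Le^{-l}\big\|(T_{\sqrt{l/L}}\,p)_-\big\|_2+e^{-L}\|p\|_2\right).
\end{equation}
\end{lemma}
Lemma~\ref{lem:gradient} is proved in Appendix~\ref{app:gradient}.

\subsection{Action on Polyhedra of Small Size}
A positive averaging operator maps points of a convex set to points of that set. A nearly positive operator almost does so when the set has small size. Operators act on matrix-valued functions entry by entry.

\begin{lemma}\label{lem:lift}
Let $\nu\in\{1,2\}$, and let $\cU$ be a linear map from $L_4(\gamma)$ to random variables such that $\|(\cU f)_-\|_\nu\le\eta\|f\|_4$ for all $f\ge0$. Let $\Omega$ have size at most $N$, let $\mbX(\cdot)$ be a bounded measurable map into $\Omega$, and let $t\in L_4(\gamma)$ be nonnegative. Then there are a point $\bar\mbX$ in the convex hull of the range of $\mbX(\cdot)$ and a random variable $\Delta\ge0$, with $\|\Delta\|_\nu\le2N^2\eta\|t\|_4$, such that
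\[
\cU(t\mbX)+\Delta\bar\mbX\in(\cU t+\Delta)\,\Omega\qquad\text{almost surely on }\{\cU t>0\}.
\]
\end{lemma}
The choice $\cU=\cT^*\cT$ leads to Theorem~\ref{thm:ls}. The choice $\cU=\cT$ gives the following inequality, on which Theorem~\ref{thm:objective} rests.

\begin{theorem}[Width Comparison]\label{thm:compare}
Every nonempty polytope $\Omega\subset\R^{n_1\times n_2}$ of size at most $N$ satisfies
\[
\E\,h_\Omega(\mbU\mbV^\top)\le C\sqrt{r+\log N}\;w(\Omega),
\]
where $\mbU$ and $\mbV$ are as in \eqref{eq:Z}.
\end{theorem}
Lemma~\ref{lem:lift} and Theorem~\ref{thm:compare} are proved in Appendix~\ref{app:lift}.

\section{Discussion}
We have determined, up to absolute constants, how many Gaussian measurements a polyhedral prior of a given size needs for low-rank recovery. Among programs of polynomial size, discarding the rank constraint as in \cite{eamaz2024} is optimal within a factor $O(\max\{1,(\log d)/r\})$. The same result explains why the sample-limited algorithms of \cite{eamaz2024} use nonlinear steps, such as singular value projection and factorization: no small polyhedral prior can replace them. Sparse recovery has no such barrier, because the $\ell_1$ ball has linear size.

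The results have three limits. First, they concern constant accuracy, and we have not optimized the dependence on the error in Theorem~\ref{thm:upper}. Second, Theorem~\ref{thm:ls} lets the prior depend on $\cA$ and Theorem~\ref{thm:objective} allows an objective, but neither covers exact minimization of an objective that depends on $\cA$. Priors computed from the observed bits are also outside the model. Third, rank-one sensing matrices, as in matrix completion, have $\mu=1$. For them, Theorem~\ref{thm:ls} applies only when $r$ exceeds a multiple of $\log N$, and we leave the tradeoff at smaller ranks open.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Construction.} For an integer $1\le k\le n_1$, split the row indices into $q=\lceil n_1/k\rceil$ blocks of at most $k$ elements. For each block $I$, take a $1/2$-net $\mathcal N_I$ of the unit sphere of $\R^I\subset\R^{n_1}$ with at most $5^k$ points. Then $\conv(2\mathcal N_I)$ contains the unit ball of $\R^I$. Define
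\[
\Omega_0=\conv\left\{2\mba\mby^\top:\ \mba\in\textstyle\bigcup_I\mathcal N_I,\ \mby\in\cC_{n_2}\right\},\qquad
\Omega=\left(\sqrt{rq}\,\Omega_0\right)\cap\cC_d .
\]
For unit vectors $\mbx,\mby$, we have $\mbx\mby^\top=\sum_I\mbx_I\mby^\top$ and $\sum_I|\mbx_I|\le\sqrt q$. Hence $\mbx\mby^\top\in\sqrt q\,\Omega_0$. Matrices in $\cK_r$ have nuclear norm at most $\sqrt r$, so $\cK_r\subset\Omega$.

The polytope $\Omega$ is symmetric and has size at most $Cd\,5^k$. Since $C_0d^2\le N\le e^{n_1}$, we can choose $c\log N\le k\le n_1$ so that this size is at most $N$. Every point of $\Omega$ has nuclear norm at most $4\sqrt{rq}$ and Frobenius norm at most $2$. As $\E\|\mbG\|_{\mathrm{op}}\le2\sqrt{n_2}$,
\begin{equation}\label{eq:width}
w(\Omega)^2\le Cd\min\{1,r/\log N\}.
\end{equation}

\emph{Recovery.} We use the midpoint argument of the finite volume property in \cite{eamaz2024}. Put
\[
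\Lambda(\mbX)=\frac1n\sum_{j=1}^n\left(|\langle\mbA_j,\mbX\rangle-\tau_j|-|\tau_j|\right),\qquad
\epsilon=\sup_{\mbX\in\Omega}|\Lambda(\mbX)-\E\Lambda(\mbX)|.
\]
Symmetrization and the contraction principle \cite[Thm.~4.12]{lt1991} give $\E\epsilon\le4w(\Omega)/\sqrt n$. Let
\[
J(\mbX,\mbX')=\Lambda(\mbX)+\Lambda(\mbX')-2\Lambda\left((\mbX+\mbX')/2\right).
\]
Each of its $n$ summands is nonnegative, and all of them vanish if $\mbX'\in\cP_\mbX$.

Fix $\mbX,\mbX'\in\Omega$, and let $y=\langle\mbA_1,\mbX\rangle$ and $y'=\langle\mbA_1,\mbX'\rangle$. For $|y|\le\lambda$, we have $\E_\tau|y-\tau|=(\lambda^2+y^2)/(2\lambda)$. Therefore
\[
\E J(\mbX,\mbX')\ge\frac1{4\lambda}\E\left[(y-y')^2\,\ind_{\{|y|,|y'|\le\lambda\}}\right]\ge\frac{\|\mbX-\mbX'\|_\F^2}{8\lambda}.
\]
The last step uses the Cauchy--Schwarz inequality and the fact that the excluded event has probability at most $4e^{-8}$. Since $|J-\E J|\le4\epsilon$ on $\Omega\times\Omega$, every consistent pair satisfies $\|\mbX-\mbX'\|_\F^2\le32\lambda\epsilon$. Taking expectations and applying \eqref{eq:width} finishes the proof.

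\section{Proof of Lemma~\ref{lem:gradient}}\label{app:gradient}
Denote the expression in parentheses in \eqref{eq:gradient} by $\varepsilon$. Let $(\mbw_s)$ be a standard Brownian motion and put $Y=p(\sqrt L\,\mbw_{1/L})$. For $s\in[1/L,1]$, let
\[
Y_s=\E[Y\mid\mbw_s]=\big(T_{1/\sqrt{sL}}\,p\big)(\mbw_s/\sqrt s).
\]
By Jensen's inequality, $\|(T_\zeta p)_-\|_2$ is nondecreasing in $\zeta$. Using the term $l=\lceil1/s\rceil\le\min\{L,2/s\}$ of $\varepsilon$, we obtain
\begin{equation}\label{eq:neg}
\|(Y_s)_-\|_2\le e^{2/s}\varepsilon,\qquad\|(Y_1)_-\|_2\le e\,\varepsilon,\qquad\|Y\|_2\le e^L\varepsilon .
\end{equation}
Choose a unit vector $\mbe$ in the direction of $\E\,\bxi p(\bxi)$, and set $b_s=\langle\mbe,\mbw_s\rangle$. Then
\begin{equation}\label{eq:target}
|\E\,\bxi p(\bxi)|/\sqrt L=\E[Yb_{1/L}]=\E[Yb_1]=\E[Y_1b_1].
\end{equation}
Since $\Pr(b_s>4)\le e^{-8/s}$ and $\E b_s^4\le3$, we also have
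\begin{equation}\label{eq:tail}
\|b_s\ind_{\{b_s>4\}}\|_2\le2e^{-2/s}.
\end{equation}

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,4]$, $\psi(x)=x-5$ on $[6,\infty)$, and $0\le\psi''\le1$. For $0\le s\le1$, define
\[
\Phi(s,x)=2\psi(x-2)-s\psi(x),\qquad
\chi(s,x)=-\partial_s\Phi-\tfrac12\partial_x^2\Phi=\psi(x)-\psi''(x-2)+\tfrac s2\psi''(x).
\]
The function $\psi''(x-2)$ is supported in $[6,8]$, where $\psi\ge1$. Also, $0\le\psi(x)\le(x-4)_+$. Hence
\[
0\le\chi(s,x)\le x\,\ind_{\{x>4\}},\qquad|\Phi(s,x)|\le2x\,\ind_{\{x>4\}} .
\]
The variable $Y$ is determined at time $1/L$. It\^o's formula, \eqref{eq:neg} and \eqref{eq:tail} thus give
\begin{equation}\label{eq:barrier}
\E[Y_1\Phi(1,b_1)]=\E[Y\Phi(1/L,b_{1/L})]-\int_{1/L}^1\E[Y_s\chi(s,b_s)]\,ds\le4e^{-L}\varepsilon+2\varepsilon\le4\varepsilon .
\end{equation}
Only the negative part of $Y_s$ enters this bound, because $\chi\ge0$.

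The function $x_+-\Phi(1,x)$ increases from $0$ to $9$. Consequently,
\[
Y_1\left(b_1-\Phi(1,b_1)\right)\le(Y_1)_-(b_1)_-+9(Y_1)_+ .
\]
As $\E Y_1\le0$, we have $\E(Y_1)_+\le\E(Y_1)_-$. The right-hand side therefore has expectation at most $10\|(Y_1)_-\|_2\le10e\,\varepsilon$. Adding \eqref{eq:barrier} gives $\E[Y_1b_1]\le32\varepsilon$, and \eqref{eq:target} completes the proof.

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
We first record an approximation lemma. Similar conformal mapping arguments are used on the Hamming cube in \cite{ei2020}.

\begin{lemma}\label{lem:poly}
For $\zeta_0\in(0,1)$ there are $b,C_1>0$, depending only on $\zeta_0$, with the following property. For every $f\in L_4(\gamma)$ and every integer $K\ge0$, some polynomial $p$ of degree at most $K$ satisfies $\|T_{\zeta_0}f-p\|_4\le C_1e^{-bK}\|f\|_4$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:hyper}, the map $\zeta\mapsto T_\zeta f$ is holomorphic with values in $L_4$ on $\{|\zeta|<1/2\}$, and its norm there is at most $C\|f\|_4$. By Stein's theorem on symmetric diffusion semigroups \cite[Ch.~III, Thm.~1]{stein1970}, $\tau\mapsto T_{e^{-\tau}}$ is a holomorphic family of contractions of $L_4$ on $\{|\arg\tau|<\pi/4\}$. Hence $T_\zeta f$ is holomorphic, with norm at most $C\|f\|_4$, on an open rectangle that contains $[0,\zeta_0]$ and depends only on $\zeta_0$.

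Let $\omega$ map the unit disc conformally onto this rectangle, with $\omega(0)=0$, and let $\omega(x_0)=\zeta_0$. Write $T_{\omega(x)}f=\sum_kp_kx^k$. Each $p_k$ is a linear combination of $f_0,\dots,f_k$, and Cauchy's estimate gives $\|p_k\|_4\le C\|f\|_4$. Since $|x_0|<1$, the real part of $\sum_{k\le K}p_kx_0^k$ has the required property.
\end{IEEEproof}

\subsection{Construction and Properties (i), (ii)}
Define the differential operators
\[
D_j=\sum_{k,l}(\mbB_j)_{kl}\,\partial_{u_k}\partial_{v_l},\qquad H=\sum_jD_j^*D_j,
\]
with adjoints taken in $L_2(\gamma)$. Each $D_j$ lowers the Hermite degree by two, and $H$ preserves it. Moreover,
\begin{equation}\label{eq:algebra}
D_j(\mbu^\top\mbB\mbv)=\langle\mbB,\mbB_j\rangle,\qquad D_j^*1=q_j,\qquad H1=0,\qquad Hq_j=q_j .
\end{equation}
Let $\beta_1,\dots,\beta_n$ be independent Brownian motions and put $\alpha=(1-\delta)^2$. For a polynomial $p$ of degree at most $K$, solve
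\begin{equation}\label{eq:sde}
dF_s=-HF_s\,ds+\sqrt2\,\alpha\sum_jD_jF_s\,d\beta_j(s),\qquad F_0=p .
\end{equation}
This is a linear equation in the finite-dimensional space of polynomials of degree at most $K$. (For $\alpha=1$, it has the form of a linear stochastic Schr\"odinger equation \cite{bg2009}.) It\^o's formula gives
\begin{equation}\label{eq:l2}
\frac d{ds}\E\|F_s\|_2^2=-2(1-\alpha^2)\sum_j\E\|D_jF_s\|_2^2\le0 .
\end{equation}
Thus $\cT_0p=\int F_{s_0}\,d\gamma$ extends to a linear contraction defined on $L_2(\gamma)$. Set
\[
\cT=\cT_0T_{\sqrt{1-\delta}},\qquad g_j=\Big(\frac2{1-e^{-2s_0}}\Big)^{1/2}\int_0^{s_0}e^{-s}\,d\beta_j(s).
\]
The $g_j$ are independent $\mathcal N(0,1)$ variables. Integrating \eqref{eq:sde} against $\gamma$ and using \eqref{eq:algebra}, we get
\begin{equation}\label{eq:root}
\cT_0p=\int p\,d\gamma+\sqrt2\,\alpha\sum_j\int_0^{s_0}\langle F_s,q_j\rangle\,d\beta_j(s).
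\end{equation}
If $p=1$, then $F_s=1$. If $p=\mbu^\top\mbB\mbv$, then $\langle F_s,q_j\rangle=e^{-s}\langle\mbB,\mbB_j\rangle$. Since $T_{\sqrt{1-\delta}}$ multiplies bilinear forms by $1-\delta$, this proves (i).

For general $p$, we have $\E\langle F_s,q_j\rangle=e^{-s}\langle p,q_j\rangle$. By \eqref{eq:root} and the It\^o isometry,
\[
\E\,\cT_0p=\int p\,d\gamma,\qquad\E[g_j\cT_0p]=\alpha\sqrt{1-e^{-2s_0}}\,\langle p,q_j\rangle .
\]
This proves (ii).

\subsection{Growth of the Negative Part}
Let $f\ge0$ with $\|f\|_4=1$. Fix an integer $L\ge1$, to be chosen later, and put $K=\lfloor L/10\rfloor$. Take $p$ from Lemma~\ref{lem:poly} with $\zeta_0=\sqrt{1-\delta}$. Since $T_{\zeta_0}f\ge0$,
\begin{equation}\label{eq:init}
\|p_-\|_4\le\|T_{\zeta_0}f-p\|_4\le C_\delta e^{-bK},\qquad\|p\|_2\le C_\delta .
\end{equation}
Duhamel's formula expands $F_s$ in iterated It\^o integrals. The $k$-fold integral has degree at most $K-2k$ in $\mbz$. Hence $F_s(\mbz)$ belongs to the chaoses of order at most $K$ in $(\mbz,\beta)$ jointly. By \eqref{eq:hyper} and \eqref{eq:l2},
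\begin{equation}\label{eq:apriori}
\E\|T_\zeta F_s\|_4^4\le\E\|F_s\|_4^4\le M:=9^K\|p\|_2^4\le C_\delta e^{L/4}\qquad(s\ge0,\ 0\le\zeta\le1).
\end{equation}
For $i=0,\dots,2L$, define
\[
t_i=1-\delta+\frac{\delta i}{2L},\qquad Y_i=T_{\sqrt{t_i}}F_s,\qquad\Psi_i(s)=\E\int(Y_i)_-^4\,d\gamma .
\]
Fix $i$ and write $Y=Y_i$ and $DY=(D_jY)_{j\le n}$. Because $T_\zeta H=HT_\zeta$ and $T_\zeta D_j=\zeta^{-2}D_jT_\zeta$, the process $Y$ solves \eqref{eq:sde} with $\alpha$ replaced by $\alpha/t_i\le1-\delta$. With $\varphi(x)=x_-^4$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\Psi_i'(s)=\E\int\left(-\varphi'(Y)HY+\frac{\alpha^2}{t_i^2}\varphi''(Y)|DY|^2\right)d\gamma .
\end{equation}
The function $\varphi'(Y)$ is twice continuously differentiable in $\mbz$, with derivatives of polynomial growth. We may therefore integrate by parts:
\begin{equation}\label{eq:parts}
\int\varphi'(Y)HY\,d\gamma=\int\Big(\varphi''(Y)|DY|^2+\varphi'''(Y)\sum_j\left(\nabla_\mbu Y^\top\mbB_j\nabla_\mbv Y\right)D_jY\Big)d\gamma .
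\end{equation}
By the definition of $\theta$, the sum over $j$ has absolute value at most
\[
\theta\,|\nabla_\mbu Y|\,|\nabla_\mbv Y|\,|DY|\le\tfrac12\theta\,|\nabla Y|^2|DY| .
\]
Now use $\varphi''(Y)=12Y_-^2$, $|\varphi'''(Y)|=24Y_-$ and $1-\alpha^2/t_i^2\ge\delta$ in \eqref{eq:ito} and \eqref{eq:parts}. Completing the square yields
\begin{equation}\label{eq:energy}
\Psi_i'(s)\le12\,\E\int\left(\theta Y_-|DY||\nabla Y|^2-\delta Y_-^2|DY|^2\right)d\gamma
\le\frac{3\theta^2}\delta\,\E\int\ind_{\{Y<0\}}|\nabla Y|^4\,d\gamma .
\end{equation}

\subsection{Closing the Estimate}
Let $i\le L$, and fix $s$ and the paths $\beta$. Let $(\mbw_t)$ be an independent standard Brownian motion in the space of $\mbz$. The sequence
\[
V_k=Y_k(\mbw_{t_k}/\sqrt{t_k})=\E[F_s(\mbw_1)\mid\mbw_{t_k}]
\]
is a martingale, and $V_k$ has the law of $Y_k$ under $\gamma$. Write $\E_i$ for the conditional expectation given $\mbw_{t_i}=\sqrt{t_i}\,\mbz$, and define
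\[
p_\mbz(\bxi)=Y_{i+L}\left(\frac{\sqrt{t_i}\,\mbz+\sqrt{\delta/2}\,\bxi}{\sqrt{t_{i+L}}}\right).
\]
Since $t_{i+l}-t_i=\delta l/(2L)$, the variable $T_{\sqrt{l/L}}\,p_\mbz(\bxi)$ has the conditional law of $V_{i+l}$. Furthermore,
\[
\E\,p_\mbz(\bxi)=Y_i(\mbz),\qquad\E\,\bxi\,p_\mbz(\bxi)=\sqrt{\frac\delta{2t_i}}\,\nabla Y_i(\mbz).
\]
Lemma~\ref{lem:gradient} thus applies wherever $Y_i(\mbz)<0$. The weights in \eqref{eq:gradient} sum to less than one, so Jensen's inequality gives
\[
\ind_{\{Y_i(\mbz)<0\}}|\nabla Y_i(\mbz)|^4\le\frac{CL^2}{\delta^2}\left(\sum_{l=1}^Le^{-l}\,\E_i(V_{i+l})_-^4+e^{-L}\,\E_iV_{i+L}^4\right).
\]
Average over $\mbz$ and $\beta$, and insert the result into \eqref{eq:energy}. With $\kappa=C\theta^2L^2/\delta^3$,
\begin{equation}\label{eq:system}
\Psi_i'(s)\le\kappa\left(\sum_{l=1}^Le^{-l}\Psi_{i+l}(s)+e^{-L}M\right),\qquad0\le i\le L .
\end{equation}
Define
\[
\Theta(s)=\max\left\{e^{-L/2}M,\ \max_{0\le i\le L}e^{-i/2}\Psi_i(s)\right\}.
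\]
Then $\Psi_i\le e^{i/2}\Theta$ for all $i\le2L$; for $i>L$, this follows from \eqref{eq:apriori}. Since $\sum_{l\ge1}e^{-l/2}<2$, the system \eqref{eq:system} implies $e^{-i/2}\Psi_i'\le3\kappa\Theta$ for $i\le L$. Hence $\Theta(s)\le\Theta(0)+3\kappa\int_0^s\Theta$, and Gr\"onwall's inequality gives
\[
\Theta(s_0)\le e^{3\kappa s_0}\Theta(0).
\]
We have $\Psi_i(0)\le\|p_-\|_4^4$. By \eqref{eq:init} and \eqref{eq:apriori}, it follows that $\Theta(0)\le C_\delta e^{-b'L}$, where $b'=\min\{1/4,2b/5\}$ depends only on $\delta$.

Choose $L=\lfloor c'/(s_0\theta^2)\rfloor$, with $c'=c'(\delta)$ so small that $3\kappa s_0\le b'L/2$. If this gives $L=0$, then \eqref{eq:eta} holds with a suitable $C_\delta$ because $\cT$ is a contraction. Otherwise, $\cT_0p=\int Y_0\,d\gamma$ at time $s_0$, and Jensen's inequality gives
\[
\|(\cT_0p)_-\|_4^4\le\Psi_0(s_0)\le C_\delta e^{-b'L/2}.
\]
Finally, $\|\cT f-\cT_0p\|_2\le C_\delta e^{-bK}$ by \eqref{eq:init}. These two bounds prove (iii).

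\section{Proofs of Lemma~\ref{lem:lift} and Theorem~\ref{thm:compare}}\label{app:lift}
\subsection{Proof of Lemma~\ref{lem:lift}}
Write $\Omega=\pi(Q)$, where $\pi$ is linear and $Q$ is defined by equations and by affine inequalities $\phi_1\ge0,\dots,\phi_N\ge0$. The range of $\mbX(\cdot)$ lies in the intersection of $\Omega$ with a cube. Triangulate this polytope, lift each vertex to $Q$, and interpolate affinely on each simplex. This gives a bounded measurable map $\mby(\cdot)$ into $Q$ with $\pi\mby=\mbX$.

Let $\sigma_i=\sup_\mbz\phi_i(\mby(\mbz))$, and choose $\mbz_i$ with $\phi_i(\mby(\mbz_i))\ge\sigma_i/2$. The point $\bar\mby=N^{-1}\sum_i\mby(\mbz_i)$ lies in $Q$ and satisfies $\phi_i(\bar\mby)\ge\sigma_i/(2N)$ for all $i$. Put
\[
\bar\mbX=\pi\bar\mby,\qquad f^{(i)}=t\,\phi_i(\mby),\qquad\Delta=2N\sum_{i:\,\sigma_i>0}\frac{(\cU f^{(i)})_-}{\sigma_i}.
\]
Since $0\le f^{(i)}\le\sigma_it$, we have $\|\Delta\|_\nu\le2N^2\eta\|t\|_4$.

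On $\{\cU t>0\}$, set $\mby'=(\cU(t\mby)+\Delta\bar\mby)/(\cU t+\Delta)$. By linearity, every affine function $\phi$ satisfies
\[
(\cU t+\Delta)\,\phi(\mby')=\cU\left(t\,\phi(\mby)\right)+\Delta\,\phi(\bar\mby).
\]
Thus $\mby'$ satisfies the equations of $Q$. It satisfies $\phi_i(\mby')\ge0$ by the choice of $\Delta$ if $\sigma_i>0$, and because $f^{(i)}=0$ otherwise. Hence $\pi\mby'\in\Omega$, as claimed.

\subsection{Proof of Theorem~\ref{thm:compare}}
Let $\mbu=\operatorname{vec}(\mbU)$ and $\mbv=\operatorname{vec}(\mbV)$. For orthonormal matrices $\tilde\mbA_j\in\R^{n_1\times n_2}$, the matrices $\mbB_j=\mbI_r\otimes\tilde\mbA_j/\sqrt r$ are orthonormal, and
\begin{equation}\label{eq:tensor}
q_j=\frac{\langle\tilde\mbA_j,\mbU\mbV^\top\rangle}{\sqrt r},\qquad\theta^2=\frac1r\max_{|\mbx|=|\mby|=1}\sum_j(\mbx^\top\tilde\mbA_j\mby)^2 .
\end{equation}
Take the standard basis of $\R^{n_1\times n_2}$ for the $\tilde\mbA_j$. Then $\theta^2=1/r$, and the $g_j$ form a Gaussian matrix $\mbG$. Apply Theorem~\ref{thm:transfer} with $\delta=1/4$ and $s_0=\min\{1,cr/\log N\}$, where $c$ is so small that $2N^2\eta\le1$. Note that $a\ge c\sqrt{s_0}$.

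Let $\mbX(\mbz)$ be the first vertex of $\Omega$, in a fixed order, that maximizes $\langle\mbU\mbV^\top,\cdot\rangle$. Property (ii) gives
\begin{equation}\label{eq:pair}
\E\langle\mbG,\cT\mbX\rangle=\frac a{\sqrt r}\,\E\,h_\Omega(\mbU\mbV^\top).
\end{equation}
Lemma~\ref{lem:lift}, with $t=1$ and $\nu=2$, shows that $\cT\mbX\in\Omega+\Delta(\Omega-\Omega)$ with $\|\Delta\|_2\le1$. The left-hand side of \eqref{eq:pair} is therefore at most $w(\Omega)+\|h_{\Omega-\Omega}(\mbG)\|_2$.

The Gaussian Poincar\'e inequality bounds the variance of $h_{\Omega-\Omega}(\mbG)$ by $\operatorname{diam}(\Omega)^2$. Its mean is $2w(\Omega)\ge\sqrt{2/\pi}\operatorname{diam}(\Omega)$. Hence $\|h_{\Omega-\Omega}(\mbG)\|_2\le4w(\Omega)$, and
\[
\E\,h_\Omega(\mbU\mbV^\top)\le\frac{5\sqrt r}a\,w(\Omega)\le C\sqrt{r+\log N}\,w(\Omega).
\]

\section{Proofs of Theorem~\ref{thm:ls} and Corollary~\ref{cor:law}}\label{app:ls}
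\subsection{Proof of Theorem~\ref{thm:ls}}
In \eqref{eq:tensor}, let the $\tilde\mbA_j$ be an orthonormal basis of the span of the sensing matrices, so that $\theta^2=\mu/r$. Apply Theorem~\ref{thm:transfer} with $\delta/20$ in place of $\delta$, and with $e^{-2s_0}=\delta/20$. Then $a^2=(1-\delta/20)^7\ge1-\delta/2$. If the constant in \eqref{eq:cond} is small enough, then $\eta\le\delta/(64N^3)$.

The operator $\cS=\cT^*\cT$ is a contraction of $L_2(\gamma)$. Properties (i) and (ii) give
\begin{equation}\label{eq:S}
\cS1=1,\qquad\cS\mbZ=a^2\sum_j\langle\tilde\mbA_j,\mbZ\rangle\tilde\mbA_j=a^2\,\Pi\mbZ .
\end{equation}
For $f\ge0$, let $f'=\ind_{\{\cS f<0\}}$. Applying (iii) to both functions, we obtain
\[
\|(\cS f)_-\|_1=-\E[\cT f\,\cT f']\le\|(\cT f)_-\|_2\|\cT f'\|_2+\|\cT f\|_2\|(\cT f')_-\|_2\le2\eta\|f\|_4 .
\]

Put $t=\|\mbZ\|_\F$, so that $t^2=\langle\mbU^\top\mbU,\mbV^\top\mbV\rangle/(rd)$. Expanding the two independent Wishart matrices around their means gives
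\begin{equation}\label{eq:var}
\E(t-1)^2\le\E(t^2-1)^2=\frac2{rn_1}+\frac2{rn_2}+\frac{2(r+1)}{rd}\le\frac8{rn_1}.
\end{equation}
In particular, $\|t\|_4\le2$. Since $\cS$ is a contraction fixing $1$, also $\E(\cS t-1)^2\le8/(rn_1)$.

Apply Lemma~\ref{lem:lift} to $\cS$, with $\nu=1$, the weight $t$, and the map $\mbZ/t\in\cK_r$ (set to zero where $t=0$). It gives $\bar\mbX\in\conv\cK_r$ and $\Delta\ge0$ with $\E\Delta\le8N^2\eta\le\delta/(8N)$. By the inequalities of Markov and Chebyshev, the event
\[
|t-1|\le\delta,\qquad|\cS t-1|\le\delta/4,\qquad\Delta\le\delta/8
\]
has probability at least $1-1/N-C/(\delta^2rn_1)$.

On this event, $\mbX=(1-\delta)\mbZ$ has Frobenius norm in $[1-2\delta,1]$. By the lemma and \eqref{eq:S},
\[
a^2\,\Pi\mbZ+\Delta\bar\mbX\in(\cS t+\Delta)\,\Omega .
\]
The set $\cK_r$ is symmetric, so $-\bar\mbX\in\Omega$. Convexity then gives $a^2\,\Pi\mbZ\in(\cS t+2\Delta)\,\Omega$. Since
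\[
(1-\delta)(\cS t+2\Delta)\le(1-\delta)(1+\delta/2)\le a^2
\]
and $0\in\Omega$, we conclude that $\Pi\mbX\in\Omega$. Finally, $\cA(\Pi\mbX)=\cA(\mbX)$, so $\Pi\mbX\in\cP_\mbX$.

\subsection{Proof of Corollary~\ref{cor:law}}
The upper bound follows from Theorem~\ref{thm:upper}, with $\lambda=8$, and Markov's inequality.

For the lower bound, let $n\le cd\min\{1,r/\log N\}$. Taking $C_0$ large makes both $N$ and $n_1\ge\log N$ large. If $n<n_2$, then for a fixed unit vector $\mbx$ there is a unit vector $\mby$ with $\cA(\mbx\mby^\top)=0$. The signals $\pm\mbx\mby^\top$ have the same measurements, and recovery fails.

Suppose that $n\ge n_2$. With probability at least $3/4$, all unit vectors $\mba\in\R^n$ satisfy
\[
\Big\|\sum_ja_j\mbA_j\Big\|_{\mathrm{op}}\le C\sqrt n,\qquad\Big\|\sum_ja_j\mbA_j\Big\|_\F\ge\frac{\sqrt d}2 .
\]
The first bound follows from a union bound over nets of the spheres of $\R^n$, $\R^{n_1}$ and $\R^{n_2}$. The second is the usual estimate for the least singular value of a $d\times n$ Gaussian matrix. Together they give $\mu\le Cn/d$, so \eqref{eq:cond} holds with $\delta=1/4$ when $c$ is small.

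Fix such an operator and any admissible $\Omega$. We have $\Pr(\|\Pi\mbZ\|_\F>1/8)\le64n/d$. By Theorem~\ref{thm:ls}, some $\mbX\in\cK_r$ satisfies $\|\mbX\|_\F\ge1/2$, $\|\Pi\mbX\|_\F\le1/8$ and $\Pi\mbX\in\Omega\cap\cP_\mbX$. This feasible point has error at least $3/8$.

\section{Proof of Theorem~\ref{thm:objective}}\label{app:objective}
Write $\epsilon=\sqrt{(n/d)(1+r^{-1}\log N)}$. By \eqref{eq:btn}, the polytopes $\Omega_t=\{R\le t\}\cap\cC_d$ have size at most $CN$ and lie in the Frobenius ball of radius $2$. Define the deterministic level
\[
t_\star=\inf\left\{t\in\R:\ \Omega_t\ne\emptyset,\ w(\Omega_t)\ge200\sqrt n\right\},\qquad\inf\emptyset=+\infty .
\]
The polyhedral function $R$ is bounded below on $\cC_d$, so $t_\star>-\infty$. We show that the levels below $t_\star$ contain no point near $\mbX$, and that the level $t_\star$ contains a distant point with the same measurements. We use the identities $\E\mbX=0$ and $\E\langle\mbB,\mbX\rangle^2=\|\mbB\|_\F^2/d$ for fixed $\mbB$.

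\emph{Levels below $t_\star$.} Realize $\mbU_0,\mbV_0$ as the polar factors of $\mbU,\mbV$. The matrix $\mbW=\mbU^\top\mbU$ is independent of $\mbU_0$, and $\E\mbW^{1/2}$ is a multiple of the identity. Since $\E\Tr\mbW^2=rn_1(n_1+r+1)\le3rn_1^2$, H\"older's inequality gives
\[
\E\Tr\mbW^{1/2}\ge\frac{(\E\Tr\mbW)^{3/2}}{(\E\Tr\mbW^2)^{1/2}}\ge r\sqrt{n_1/3}.
\]
The same argument applies to $\mbV$. Thus $\E[\mbZ\mid\mbU_0,\mbV_0]=\kappa_0\mbX$ for a constant $\kappa_0\ge1/3$. For $t<t_\star$ with $\Omega_t\ne\emptyset$, Jensen's inequality and Theorem~\ref{thm:compare} yield
\[
\E\,h_{\Omega_t}(\mbX)\le3\,\E\,h_{\Omega_t}(\mbZ)\le C\epsilon .
\]
Let $\Omega_-=\bigcup_{t<t_\star}\Omega_t$, and suppose that it is nonempty. By monotone convergence, $\E\,h_{\Omega_-}(\mbX)\le C\epsilon$. For a fixed $\mbB\in\Omega_-$, the variable $h_{\Omega_-}(\mbX)-\langle\mbB,\mbX\rangle$ is nonnegative. Hence
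\[
\E\left(h_{\Omega_-}(\mbX)\right)_+\le C\epsilon+2/\sqrt d\le C\epsilon .
\]
A point within distance $1/2$ of $\mbX$ has inner product at least $1/2$ with $\mbX$. By Markov's inequality, $\Omega_-$ contains such a point with probability at most $C\epsilon$.

\emph{The level $t_\star$.} Suppose that $t_\star<\infty$. By compactness, $\Omega_\star=\Omega_{t_\star}=\bigcap_{t>t_\star}\Omega_t$ is nonempty and has width $w_\star\ge200\sqrt n$. Let $h$ be the support function of $\cA(\Omega_\star)\subset\R^n$. For a unit vector $\mba$, the variable $h(\mba)$ has the law of $h_{\Omega_\star}(\mbG)$, a $2$-Lipschitz function of $\mbG$. Therefore, outside an event of probability $2\cdot9^ne^{-w_\star^2/128}\le e^{-300n}$, we have $|h-w_\star|\le w_\star/4$ on a $1/4$-net of the sphere. Sublinearity then gives
\[
\max_{|\mba|=1}h(\mba)\le\frac{5w_\star}3,\qquad\min_{|\mba|=1}h(\mba)\ge\frac{3w_\star}4-\frac{5w_\star}{12}=\frac{w_\star}3 .
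\]
Thus $\cA(\Omega_\star)$ contains the centered ball of radius $64\sqrt n$.

Let $\mbX_0$ be the point of least norm in $\Omega_\star\cap\ker\cA$. It depends only on $\cA$, so $|\langle\mbX_0,\mbX\rangle|\le3/8$ outside an event of probability $C/\sqrt d$. Outside an event of probability $e^{-9n/2}$, we also have $|\cA(\mbX)|\le4\sqrt n$. In that case, some $\mbX_1\in\Omega_\star$ satisfies $\cA(\mbX_1)=16\cA(\mbX)$. The point $\mbX'=\frac{15}{16}\mbX_0+\frac1{16}\mbX_1$ then obeys
\[
R(\mbX')\le t_\star,\qquad\cA(\mbX')=\cA(\mbX),\qquad\|\mbX'-\mbX\|_\F\ge1-\langle\mbX',\mbX\rangle\ge\tfrac12 .
\]

\emph{Conclusion.} The exceptional events have total probability at most $C\epsilon+e^{-4n}$. Suppose that none of them occurs and that \eqref{eq:objective} succeeds, with a minimizer $\widehat\mbX$. Then $\widehat\mbX\in\cC_d\setminus\Omega_-$, so $t_\star\le R(\widehat\mbX)<\infty$. The point $\mbX'$ has zero loss and satisfies $R(\mbX')\le R(\widehat\mbX)$, so it is also a minimizer. Its distance from $\mbX$ is at least $1/2$, a contradiction.

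\end{document}
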